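# A Short Proof that Class Count Spread Maximization Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the problem of choosing features of a database so that the classes they induce have widely differing counts. Helman and Bhangoo proved that this **class count spread maximization problem** (CSMP) is NP-complete. We prove the same theorem by a direct reduction from Vertex Cover. In the constructed database, every feature subset has spread $t^2-(g-t)^2$, where $t$ is fixed and $g$ depends on the subset. The equality $g=t$ holds exactly for the vertex covers of the required size.

## 1 Introduction

Suppose we are given a table and may retain any subset of its columns. Rows that agree on the retained columns fall into one class. The **spread** of the subset is the sum, over all pairs of classes, of the absolute difference between their counts. The problem is to make the spread large.

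The question arises in the information prioritization system of Helman and Bhangoo [3], which ranks data items, such as the records of a computer audit trail, after training on mundane data alone. That system selects features by means of θ-separation measures, of which the spread is a special case. The main theorem of [3] states that the associated decision problem is NP-complete.

The proof in [3], the only earlier one we know of, starts from a restricted form of the singleton reduction problem of Helman and Liepins [4]. It joins two matrices. One rewards subsets that leave few singleton classes. The other consists of $\Theta(D^4)$ copies of a three-part block, where $D$ is the number of features, and forces the subset to have a prescribed cardinality. The present proof is simpler in three respects.

1. It starts from Vertex Cover, so no hardness result about feature selection is needed.
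2. It uses one matrix, defined by one rule, with no separate mechanism for comparing subsets of different cardinalities.
3. One identity gives the entire spread. It replaces the three spread calculations of [3] (within each matrix and between the two), their monotonicity arguments, and the estimate showing that one contribution dominates the others.

Several ingredients are borrowed. Tables whose entries are either a common value or private to a row come from [4], as described in [3]. The observation that such a table splits into singletons and one further class is used in [3], as is the idea of forcing an equality by the peak of a quadratic. Recording cardinality and edge coverage in different digits of one integer is familiar from the textbook reduction of Vertex Cover to Subset Sum [1]. The new step is to combine these so that a single quadratic tests both conditions.

Section 2 fixes the definitions, Section 3 states the results and gives an example, and Section 4 mentions a further question. Appendix 1 collects the notation, and Appendix 2 contains the proofs.

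## 2 Summary of Foundations

### 2.1 Classes and Spread

A **database** $DB$ is a finite sequence of **transactions** (rows), with repetition allowed. Each transaction assigns a value to each of a common set of **features** (columns). A feature subset $\Pi$ partitions the rows into classes, two rows sharing a class when they agree on every feature in $\Pi$. The **count** of a class is its number of rows, and a class of count 1 is a **singleton**. If the nonempty classes have counts $q_1,\dots,q_r$, then

$$spread(\Pi)=\sum_{i<j}|q_i-q_j|.$$

This is measure $M_3$ of [3] with the surrogate identically 1. As in the proof given there, each unordered pair of classes occurring in $DB$ contributes once.

### 2.2 Vertex Cover

The only external result we use is the NP-completeness of the following problem [2, 5].

INSTANCE: A graph $G=(V,E)$ with $n$ vertices and $m\ge1$ edges, and an integer $k$ with $1\le k\le n$.

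QUESTION: Does $G$ have a **vertex cover** (a set of vertices meeting every edge) of size exactly $k$?

The usual formulation asks for size at most $k$. The two are equivalent, since a cover remains a cover when vertices are added.

## 3 The Complexity of Maximizing Spread

The problem CSMP is the following.

INSTANCE: A database $DB$ and a positive integer $B$.

QUESTION: Does some feature subset $\Pi$ satisfy $spread(\Pi)\ge B$?

**Theorem** (Helman and Bhangoo [3])**:** CSMP is NP-complete.

**Proof:** Given in Appendix 2, Part I.

The reduction takes the vertices as features. Each row is attached to a set of vertices, and is split off from a common class as soon as one of those vertices is selected.

**Example:** Let $G$ be the path with edges $\{u,v\}$ and $\{v,w\}$, and let $k=1$. The database has 19 rows: four for each edge, one for each vertex, and eight that are never split off. If $g$ rows are split off, the spread is $g(18-g)$. The target is $B=81$.

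| $\Pi$ | Edges covered | $g$ | Spread |
|---|---|---|---|
| $\emptyset$ | 0 | 0 | 0 |
| $\{u\}$ or $\{w\}$ | 1 | 5 | 65 |
| $\{v\}$ | 2 | 9 | **81** |
| any two vertices | 2 | 10 | 80 |
| $\{u,v,w\}$ | 2 | 11 | 77 |

Only the cover of size 1 reaches the target.

The same database handles two variants considered in [3].

**Corollary 1:** CSMP remains NP-complete under any one of the constraints $|\Pi|=K$, $|\Pi|\le K$, or $|\Pi|\ge K$, where $K$ is part of the input.

**Proof:** Given in Appendix 2, Part II.

For the second variant, the input also specifies a finite domain of size $d_f$ for each feature $f$. In the product of these domains, every class has cardinality $\prod_{f\notin\Pi}d_f$. Dividing the counts by this cardinality gives the **normalized spread**, $spread(\Pi)/\prod_{f\notin\Pi}d_f$.

**Corollary 2:** Given $K$ and a positive rational $B$, it is NP-complete to decide whether some $\Pi$ with $|\Pi|=K$ has normalized spread at least $B$.

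**Proof:** Given in Appendix 2, Part II.

The second corollary of [3] also asserts hardness of the normalized problem with no cardinality constraint. We do not claim this. With normalization as defined above, that problem can be solved in quasi-polynomial time (Appendix 2, Part III), so it is not NP-hard unless every problem in NP has a quasi-polynomial algorithm. The Theorem involves no normalization and is unaffected.

## 4 Future Work

Like the reduction in [3], ours uses feature domains that grow with the instance. It would be interesting to find a comparably short argument for domains of bounded size.

## Appendix 1: Terminology and Notation

$n,\ m,\ k$ – The number of vertices, the number of edges, and the required cover size.

$t$ – The integer $(n+1)m+k$.

$A_i$ – The set of vertices attached to row $i$.

$\Pi$ – A feature subset, which in the reduction is a set of vertices.

$c$ – The number of edges meeting $\Pi$.

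$g$ – The number of indices $i$ for which $A_i$ meets $\Pi$.

## Appendix 2: Technical Details

### I. Proof of the Theorem

Given $\Pi$, we can group the rows and compute the spread in polynomial time, so CSMP belongs to NP.

Given an instance of Vertex Cover, put $t=(n+1)m+k$. Form a list $A_1,\dots,A_{2t+1}$ of subsets of $V$ that contains each edge $n+1$ times, each one-vertex set once, and the empty set in all remaining positions. At least one position does remain, because each of $(n+1)m$ and $n$ is at most $t$.

The database has feature set $V$ and $2t+1$ rows, with entries

$$DB[i,v]=\begin{cases} i & \text{if } v\in A_i,\\ 0 & \text{otherwise.}\end{cases}$$

The target is $B=t^2$. Since $t=O(nm)$, the construction takes polynomial time.

Fix any $\Pi\subseteq V$, and let $g$ be the number of indices $i$ for which $A_i$ meets $\Pi$. Each such row is a singleton, since on $\Pi$ it shows the value $i$, which occurs in no other row. The other $2t+1-g\ge1$ rows are zero on $\Pi$ and form one class. Pairs of singletons contribute nothing to the spread, so

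$$spread(\Pi)=g\,(2t-g)=t^2-(g-t)^2 .$$

Thus $spread(\Pi)\ge B$ if and only if $g=t$.

If $\Pi$ meets exactly $c$ edges, then $g=(n+1)c+|\Pi|$. The condition $g=t$ therefore reads

$$(n+1)\,c+|\Pi|=(n+1)\,m+k .$$

Both $|\Pi|$ and $k$ lie between 0 and $n$. By uniqueness of quotient and remainder on division by $n+1$, the equation holds if and only if $c=m$ and $|\Pi|=k$. Hence $\Pi$ reaches the target exactly when it is a vertex cover of size $k$. QED

### II. Proofs of the Corollaries

Both variants belong to NP, as before.

**Proof of Corollary 1:** Use the same instance with $K=k$. Every subset that reaches the target has size $k$, so none of the three constraints changes the answer. QED

**Proof of Corollary 2:** Use the same database with $K=k$, and give every feature the domain $\{0,\dots,2t+1\}$. For all subsets of size $k$, normalization divides the spread by the same number $(2t+2)^{n-k}$. Take $B=t^2/(2t+2)^{n-k}$, which has polynomially many bits. QED

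### III. The Unconstrained Normalized Problem

This part justifies the closing remark of Section 3. It is not used in the proofs above.

Let $DB$ have $T$ rows, and discard features with one-element domains, which affect nothing. For a set $R$ of *omitted* features, let $s(R)$ be the spread of its complement. Then $s(R)$ is an integer and $s(R)\le\sum_{i<j}(q_i+q_j)\le T^2$. Suppose the maximum normalized spread is positive and is attained by omitting $R$.

Start with $Q=\emptyset$. As long as $s(Q)=0$, omitting $R$ gives a strictly coarser partition than omitting $Q$. Choose two rows that are together in the former partition and apart in the latter, and add to $Q$ all features on which they differ. This preserves $Q\subseteq R$. All counts are equal before such a step, so the step at least doubles the largest count. Hence $s(Q)\ge1$ after at most $\log_2T$ steps. The optimality of $R$ now gives

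$$2^{|R\setminus Q|}\le\prod_{f\in R\setminus Q}d_f\le \frac{s(R)}{s(Q)}\le T^2 .$$

So $R$ is determined by at most $\log_2T$ pairs of rows and at most $2\log_2T$ further features. Trying all such choices finds the maximum in time $L^{O(\log L)}$, where $L$ is the input length. If no choice has positive spread, the maximum is zero. QED
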